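# Recovering the margins from the empirical copula: exact rates when the copula density jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bivariate i.i.d. sample with continuous unknown margins. Its copula is known, or belongs to a finite-dimensional family, and has a piecewise smooth density that jumps along finitely many arcs, nowhere parallel to the axes. We determine, up to constant factors, the best possible accuracy for the copula parameter, the marginal quantiles and the unobserved uniform empirical margins. It is attained by functions of the empirical copula, and it can be of smaller order than $n^{-1/2}$. For the diagonal band copulas, the optimal rate for the band width $\theta$ is $n^{-5/6}$, and the rate for the margins depends on the arithmetic of $\theta$. The integrated squared error has order $n^{-1}$ for rational $\theta$, and $n^{-4/3}\log n$ for badly approximable $\theta$. In this family the ranks determine the whole empirical process up to $O(n^{-1/(3\mu)+\varepsilon})$ almost surely, where $\mu$ is the irrationality exponent of $\theta$. The exponent $1/(3\mu)$ is optimal.

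*AMS Subject Classifications:* 62G30; 62G20; 62H05; 60F17.

*Keywords:* Empirical copula; strong approximation; non-regular model; minimax rate; small divisors.

## 1 Notations and Definitions

Consider i.i.d. vectors $\mathbf X_i=(X_{1i},X_{2i})$ with copula $\mathbb C$ and continuous unknown margins $F_1,F_2$. The vectors $\mathbf U_i=(F_1(X_{1i}),F_2(X_{2i}))$, $i\le n$, form an unobserved sample from $\mathbb C$. Write $\tilde{\mathbb C}_n$ for its empirical distribution function, $G_{1n},G_{2n}$ for the margins of $\tilde{\mathbb C}_n$, and $F_{1n},F_{2n}$ for the empirical margins of the $\mathbf X_i$. The empirical copula
$$\mathbb C_n(\mathbf u):=\tilde{\mathbb C}_n(G_{1n}^-(u_1),G_{2n}^-(u_2))$$
is observable, and carries the same information as the set of pairs of ranks. Put
$$\alpha_n:=\sqrt n(\tilde{\mathbb C}_n-\mathbb C),\qquad \mathbb G_n:=\sqrt n(\mathbb C_n-\mathbb C).$$

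The Kiefer process $\mathbb K_{\mathbb C}$ is the centered Gaussian process with covariance $(n\wedge m)\{\mathbb C(\mathbf u\wedge\mathbf v)-\mathbb C(\mathbf u)\mathbb C(\mathbf v)\}$. It approximates $\sqrt n\alpha_n$ almost surely. For twice continuously differentiable $\mathbb C$, Bouzebda and Zari (2008) approximate $\sqrt n\,\mathbb G_n$ by
$$\mathbb K^*_{\mathbb C}(\mathbf u,n):=\mathbb K_{\mathbb C}(\mathbf u,n)-\partial_1\mathbb C(\mathbf u)\,\mathbb K_{\mathbb C}(u_1,1,n)-\partial_2\mathbb C(\mathbf u)\,\mathbb K_{\mathbb C}(1,u_2,n).$$
Their Fact 1 asserts that $\mathbb K^*_{\mathbb C}$ is independent of the marginal Kiefer processes. This is true for the independence copula, and the assertion was dropped from the later version of their paper. It points to the question studied here: *how much does the empirical copula know about the margins?* Since $F_{jn}=G_{jn}\circ F_j$, predicting $G_{jn}$ from the ranks amounts to removing the sampling error from $F_{jn}$.

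In the smooth models studied so far, knowledge of the copula improves the estimation of the margins only by a constant factor, and all rates equal $n^{-1/2}$. See Bickel *et al.* (1993), Chen *et al.* (2006) and Segers *et al.* (2008), and, for the information in the ranks, Hoff *et al.* (2014).

With known margins, a parameter that moves a jump of the density can typically be estimated at rate $n^{-1}$ (Ibragimov and Has'minskii (1981)). The exponents $2/3$ and $5/6$ occur when a twice differentiable boundary and its integral are estimated in known coordinates (Korostelev and Tsybakov (1993); see also Reiß and Selk (2017)). The idea that the edges of a support can identify unknown marginal transformations appears in source separation (Babaie-Zadeh *et al.* (2002)). We know of no optimal rates for discontinuous copula densities with unknown margins.

We obtain these rates when the jumps lie on oblique arcs. Section 2 states the theorem, with matching upper and lower bounds. Section 3 evaluates the rates and gives classical copulas for which $\mathbb K^*_{\mathbb C}$ determines the marginal processes completely. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

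## 2 Results

Let $\Theta\subset\mathbb R^p$ be compact and convex. We allow $p=0$, which is the case of a known copula. For $\theta\in\Theta$, let $\mathbb C_\theta$ be a copula with density $c(u,v,\theta)$. We assume that the following conditions hold for some $\kappa>0$.

**(F.1).** There are finitely many arcs $\Gamma_r(\theta)=\{(u,\phi_r(u,\theta)):u\in I_r(\theta)\}\subset[0,1]^2$. Each $\phi_r$ is defined on $\mathbb R\times\Theta$, has a bounded Lipschitz gradient, and satisfies $|\partial_u\phi_r|\ge\kappa$. Each $I_r(\theta)$ is a closed interval of length at least $\kappa$, with endpoints Lipschitz in $\theta$. A point of an arc at distance $s$ from the nearer end of that arc is at distance at least $\kappa s$ from the other arcs.

**(F.2).** On each connected component of $\{(u,v,\theta):(u,v)\in[0,1]^2\setminus\bigcup_r\Gamma_r(\theta)\}$, either $c\equiv0$, or $\log c$ is bounded by $1/\kappa$ and locally $1/\kappa$-Lipschitz. In the second case, its gradient is locally $1/\kappa$-Lipschitz away from finitely many horizontal and vertical lines, whose positions are Lipschitz in $\theta$.

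**(F.3).** At interior points of an arc, the limits of $c$ from above and from below differ by at least $\kappa$.

**(F.4).** $\sup|\mathbb C_\theta-\mathbb C_{\theta'}|\ge\kappa|\theta-\theta'|$.

The exceptional lines in (F.2) allow for the kinks that arise when a piecewise smooth density is transformed to uniform margins.

Let $\mathcal H$ be the Hilbert space of triples $h=(A_1,A_2,\eta)$, where $\eta\in\mathbb R^p$, the $A_j$ are absolutely continuous on $[0,1]$ and vanish at $0$ and $1$, and
$$\|h\|^2:=\|A_1'\|_2^2+\|A_2'\|_2^2+|\eta|^2<\infty.$$
Think of $h$ as a small deformation of the two axes and of the parameter. It moves the points of the $r$th arc off that arc at the speed
$$D_{r,\theta}h(u):=A_2(\phi_r(u,\theta))-\partial_u\phi_r(u,\theta)A_1(u)-\eta\cdot\partial_\theta\phi_r(u,\theta).\tag{1}$$
Put $\|D_\theta h\|_2^2:=\sum_r\int_{I_r(\theta)}(D_{r,\theta}h)^2$. For a continuous linear form $\Lambda$ on $\mathcal H$, define
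$$\mathcal E_{n,\theta}(h):=n\|h\|^2+n^{5/3}\|D_\theta h\|_2^2,\qquad \sigma_n(\Lambda,\theta):=\sup\{\Lambda h:\mathcal E_{n,\theta}(h)\le1\}.\tag{2}$$
We consider two kinds of targets $\tau$, each with its linear form:

- **(a)** $\tau=\theta_k$, a coordinate of $\theta$, and $\Lambda h=\eta_k$;
- **(b)** $\tau=G_{jn}(t)$ with $n^{-1/3}\le t\le1-n^{-1/3}$, and $\Lambda h=A_j(t)$.

**Theorem 2.1** *Assume (F.1)–(F.4), and let $(\tau,\Lambda)$ be as in (a) or (b). The following hold for $n\ge n_0$.*

*(i) There is a function $T_n$ of $\mathbb C_n$ such that, for all $\theta\in\Theta$ and $q\ge2$,*
$$(\mathbb E_\theta|T_n-\tau|^q)^{1/q}\le K_q\,\sigma_n(\Lambda,\theta).$$

*(ii) Suppose that $\Theta$ contains the ball of radius $n^{-1/2}$ around $\theta_0$. For every statistic $T(\mathbf X_1,\dots,\mathbf X_n)$, rank-based or not, there are a $\theta$ in this ball and continuous margins under which*
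$$\mathbb P\big(|T-\tau|\ge\sigma_n(\Lambda,\theta_0)/K\big)\ge1/5.$$

*The numbers $n_0$, $K$ and $K_q$ depend only on $p$, the diameter of $\Theta$, the constants in (F.1)–(F.4) and, for $K_q$, on $q$.*

*Remark 1.* Target (b) is equivalent to estimating the $t$-quantile of $F_j$ with loss $|F_j(\hat x)-t|$. Given $T$, take for $\hat x$ the order statistic whose rank is nearest to $nT$. Given $\hat x$, take $T=F_{jn}(\hat x)$. By Fact 1 below, the two errors agree up to a constant factor and a term $O(n^{-1}\log^2n)$.

*Remark 2.* The weight $n^{5/3}$ has a simple origin. Seen through the ranks, even a straight arc oscillates by $(\ell/n)^{1/2}$ over a length $\ell$. The observations in that stretch locate the jump to within $1/(n\ell)$. These quantities balance at $\ell=n^{-1/3}$, so an arc provides about $n^{1/3}$ measurements, each of accuracy $n^{-2/3}$.

## 3 Applications

### 3.1 When the rate $n^{-1/2}$ can be improved

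Let $\bar\sigma_n(\theta)$ be the supremum of $\sigma_n(\Lambda,\theta)$ over all forms of type (b).

**Corollary 3.1** *Assume (F.1)–(F.4) and fix $\theta$.*

*(i) For fixed $\Lambda$, the optimal rate $\sigma_n(\Lambda,\theta)$ is $o(n^{-1/2})$ if and only if $\Lambda$ vanishes on the kernel of $D_\theta$.*

*(ii) Let $p=1$. The optimal rate for $\theta$ is never faster than $n^{-5/6}$. It has this order if and only if $\inf_{A_1,A_2}\|D_\theta(A_1,A_2,1)\|_2>0$.*

*(iii) There are functions $\hat G_{jn}$ computed from $\mathbb C_n$, and estimators $\hat F_{jn}$, such that, for every $\varepsilon>0$,*
$$\sup|\hat G_{jn}-G_{jn}|+\sup|\hat F_{jn}-F_j|=O(n^\varepsilon\bar\sigma_n(\theta))\quad a.s.$$

### 3.2 Diagonal band copulas

The diagonal band copula of Cooke and Waij (1986) has density
$$c(u,v,\theta)=\frac1{2\theta}\Big(\mathbb 1\{|u-v|<\theta\}+\mathbb 1\{u+v<\theta\}+\mathbb 1\{u+v>2-\theta\}\Big).\tag{3}$$
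We let $\theta$ range over a compact interval $\Theta\subset(0,1)$. The first derivatives of $\mathbb C_\theta$ are Lipschitz, so $\mathbb G_n$ has the usual limit $\mathbb K^*_{\mathbb C}(\cdot,1)$ (Segers (2012)).

Write $\langle x\rangle$ for the distance from $x$ to the integers, and put
$$q_n(\theta):=\min_{k\ge1}\max\{k,\ n^{1/3}\langle k\theta\rangle\}.$$

**Corollary 3.2** *In the family (3), the optimal rate for $\theta$ is $n^{-5/6}$. Moreover, uniformly on $\Theta$,*
$$\int_0^1\mathbb E_\theta\operatorname{Var}_\theta\big(G_{jn}(t)\mid\mathbb C_n\big)\,dt\ \asymp\ \frac1{n\,q_n(\theta)^2}+\frac{\log n}{n^{4/3}}.\tag{4}$$
*A rank statistic that does not use $\theta$ attains this order of integrated squared error. The order is $n^{-1}$ for rational $\theta$, it is $o(n^{-1})$ for irrational $\theta$, and it is $n^{-4/3}\log n$ if $\inf_kk\langle k\theta\rangle>0$.*

With known margins, the largest difference between the two coordinates of an observation $\mathbf U_i$ estimates $\theta$ at rate $n^{-1}$. Unknown margins therefore cost a factor of exact order $n^{1/6}$.

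### 3.3 Strong approximation of the Kiefer process by the ranks

Let $\mu(\theta)\in[2,\infty]$ be the supremum of the $\nu$ for which $\langle k\theta\rangle\le k^{1-\nu}$ infinitely often. It equals $2$ for almost every $\theta$. With this definition it is infinite for rational $\theta$.

**Corollary 3.3** *In the family (3), there are processes $\hat\alpha_n$, computed from $\mathbb C_n$ alone, such that for all $\theta\in\Theta$ and $\varepsilon>0$,*
$$\sup_{\mathbf u}|\hat\alpha_n(\mathbf u)-\alpha_n(\mathbf u)|=O\big(n^{-1/(3\mu(\theta))+\varepsilon}\big)\quad a.s.\tag{5}$$
*No functions of $\mathbb C_n$ achieve $O_{\mathbb P}(n^{-a})$ with $a>1/(3\mu(\theta))$, even when $\theta$ is known. On a suitable probability space,*
$$\sup_{\mathbf u}|\sqrt n\,\hat\alpha_n(\mathbf u)-\mathbb K_{\mathbb C}(\mathbf u,n)|=O\big(n^{1/2-1/(3\mu(\theta))+\varepsilon}\big)\quad a.s.\tag{6}$$
*For every irrational $\theta$, $\mathbb K_{\mathbb C}(\cdot,n)$ is almost surely a measurable function of $\mathbb K^*_{\mathbb C}(\cdot,n)$.*

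## 4 Concluding remarks

1. The jumps of (3) lie on a tilted rectangle. Moving along it by alternate horizontal and vertical steps is a rotation of a circle. The resulting small divisors are those of the Dirichlet problem for the vibrating string (Bourgin and Duffin (1939)).
2. For rank statistics, the lower bound holds under every choice of continuous margins. For other statistics it uses the full class of continuous margins, and we make no claim for margins known to be smooth.
3. We do not obtain limit laws or exact constants. Higher dimensions, singular components and arcs tangent to a coordinate direction are not covered.

## 5 Proofs

Put $\ell:=n^{-1/3}$ and $\delta:=n^{-2/3}$, so that $n\ell\delta=1$ and $\delta=\ell^2=(\ell/n)^{1/2}$. The letter $K$ denotes constants of the kind allowed in Theorem 2.1, and $n$ is large. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. We use four standard facts.

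**Fact 1.** Outside a negligible event, the number $\#I$ of points of a uniform $n$-sample in $I$ satisfies
$$\#I\le2n|I|+\log^2n\quad\text{and}\quad n|I|\le2\#I+\log^2n$$
for all intervals $I\subset[0,1]$. The same holds for a Poisson process of rate $n$. This follows from Chernoff's bound and a union bound.

**Fact 2** (Kiefer (1961)). Every moment of $\sup|\alpha_n|$ is bounded uniformly in $n$ and $\mathbb C$. The same is then true of $\sup|\mathbb G_n|\le3\sup|\alpha_n|$.

**Fact 3** (Burkholder's and Bernstein's inequalities). For martingale differences $d_m$ and $q\ge2$, we have $\|\sum d_m\|_{L^q}^2\le K\sum\|d_m\|_{L^q}^2$. If $NP$ is a Poisson counting function of rate $N$ and $E(u)=P(u)-u$, then
$$\Big\|\int g\,dE\Big\|_{L^q}\le K\big(N^{-1/2}\|g\|_2+N^{-1}\|g\|_\infty\big).$$

**Fact 4** (Last and Penrose (2017), Chapter 19). Let $\xi$ be a bounded functional of a Poisson process, and let $\nabla_z\xi$ be its change when the point $z$ is added. For integrable intensities $\lambda_s=(1-s)\lambda_0+s\lambda_1$,
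$$\mathbb E_{\lambda_1}\xi-\mathbb E_{\lambda_0}\xi=\int_0^1\!\!\int\mathbb E_{\lambda_s}[\nabla_z\xi]\,(\lambda_1-\lambda_0)(z)\,dz\,ds.$$

We extend the $A_j$ by zero, so that (1) is defined for all $u$. By (F.1),
$$\int_{-1}^2\big((D_{r,\theta}h)'\big)^2\le K\|h\|^2.\tag{7}$$
Testing (2) with $A_1=A_2=0$, or with a tent of half-width $\ell$ at $t$, gives
$$\sigma_n\ge n^{-5/6}/K\ \text{ in case (a)},\qquad\sigma_n\ge\delta/K\ \text{ in case (b)}.\tag{8}$$

### 5.1 Proof of Theorem 2.1 (i)

It suffices to construct a randomized function of the ranks. Averaging it over the randomization and over all relabellings of the sample gives a function of $\mathbb C_n$ with no larger $L^q$ error. We project the estimator onto the range of $\tau$, so by (8) negligible events do not matter.

**Step 1: splitting the sample.** Take four disjoint blocks of $\lfloor n/4\rfloor$ observations. Let $\tilde\theta$ minimize, to within $1/n$, the uniform distance between $\mathbb C_{\tilde\theta}$ and the empirical copula of the first block. By (F.4) and Fact 2, all moments of $\sqrt n|\tilde\theta-\theta|$ are bounded. We condition on $\tilde\theta$, and may assume that $|\tilde\theta-\theta|\le n^{-2/5}$.

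From each other block, keep an independent Poisson number of observations, with mean $N:=n/8$. The event that a block is too short is negligible. The first coordinates of one subsample and the second coordinates of another will serve as rulers. On the uniform scale, they are independent Poisson processes with counting functions $NP_1$ and $NP_2$. Put
$$E_j(u):=P_j(u)-u,\qquad h^\circ:=(E_1,E_2,\tilde\theta-\theta).$$
We call the points $(U,V)$ of the last subsample *probes*. The values $P_1(U)$, $P_2(V)$ and $E_j(1)$ are observable from the ranks. We will estimate $\Lambda h^\circ$.

Fix an arc, omit the index $r$, and write $\tilde\phi=\phi(\cdot,\tilde\theta)$. Choose points $a_1<a_2<\cdots$ of $N^{-1}\mathbb Z$ that cut $I(\tilde\theta)$ into intervals with lengths between $K_1\ell$ and $3K_1\ell$. We take $K_1$ so large that the $O(\ell)$-neighbourhoods of the points $(a_m,\tilde\phi(a_m))$ used below lie in the square, meet no other arc, and have disjoint projections on each axis.

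**Step 2: a local experiment.** Fix $a=a_m$ and put $\varphi(x):=\tilde\phi(a+x)-\tilde\phi(a)$. Let $c^+$ and $c^-$ be the limits of $c(\cdot,\tilde\theta)$ from above and below at $(a,\tilde\phi(a))$. Put $\bar c:=(c^++c^-)/2$ and $\varsigma:=\operatorname{sign}(c^--c^+)$.

Let $|u-a|\le\ell$ and $\Delta:=|u-a|+|\theta-\tilde\theta|$. Consider the box $[0,2\ell]\times[-K_0\ell,K_0\ell]$, where $K_0:=4+2\sup|\partial_u\phi|$, and three independent Poisson processes. Two have rate $N$ on the two sides of the box, with counting functions $N\Pi_1,N\Pi_2$ that vanish at $0$. The third consists of probes in the box, with intensity $N\lambda_{u,\theta}$, where
$$\lambda_{u,\theta}(x,y):=c(u+x,\phi(u,\theta)+y,\theta).$$
Keep the probes with $\Pi_1(x)<\ell$, and give each the residual $\rho:=\Pi_2(y)-\varphi(\Pi_1(x))$. Define
$$M(s):=\varsigma\big(\#\{\rho\le s\}-\#\{\rho\le0\}-N\ell\bar cs\big),\qquad S:=\sup\{|s|\le2\ell:M(s)\ge-1\}.$$
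Let $\xi$ be the smallest maximizer of $M$ on $N^{-1}\mathbb Z\cap[-\ell/2,\ell/2]$, and put $b_m(u,\theta):=\mathbb E\xi$. Since $M(0)=0$, we have $|\xi|\le S$.

**Lemma 5.1** *We have $\|S\|_{L^q}\le K\delta$ and $|b_m(u,\theta)-b_m(a,\tilde\theta)|\le K\ell\Delta$.*

*Proof.* The jump curve of $\lambda_{u,\theta}$ is within $K\ell\Delta\le K\delta$ of $y=\varphi(x)$. By (F.2),
$$|\lambda_{u,\theta}-\lambda_{a,\tilde\theta}|\le K\Delta+K\,\mathbb 1\{|y-\varphi(x)|\le K\ell\Delta\}.\tag{9}$$
Every convex combination $\lambda$ of these two functions is bounded, and satisfies $|\lambda-c^\pm|\le K\ell$ where $\pm(y-\varphi(x))>K\delta$. We bound $S$ for all such $\lambda$.

Let $Z:=\delta^{-1}(\sup|\Pi_1(x)-x|+\sup|\Pi_2(y)-y|)$. Its moments are bounded, by Fact 3 and Doob's inequality. Also
$$|\rho-(y-\varphi(x))|\le KZ\delta.\tag{10}$$
Take $K\le z\le2/\ell$ and condition on rulers with $Z\le\epsilon z$, where $\epsilon$ is a small constant. The retained abscissae form an interval of length $\ell(1+O(\epsilon))$. For $z\delta\le s\le3\ell$, the number of residuals in $(0,s]$ is therefore Poisson, with mean
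$$N\ell s\,\{c^++O(\epsilon+\ell+1/z)\}.$$
The same holds for $(-s,0]$, with $c^-$ in place of $c^+$.

Now $|c^\pm-\bar c|\ge\kappa/2$ and $N\ell\delta=1/8$. Apply Chernoff's bound at $s=z\delta,(z+1)\delta,\dots$, and use the monotonicity of the counts between these points. This shows that $S\le z\delta$ except with conditional probability $Ke^{-z/K}$. Hence
$$\mathbb P(S>z\delta)\le\mathbb P(Z>\epsilon z)+Ke^{-z/K},$$
which proves the first claim.

Adding a probe changes $M(s)$ by at most $1$, and only where $|s|\ge|\rho|$. So the new maximizer still lies in $[-S,S]$, and it equals $\xi$ if $|\rho|>S$. Together with (10), this gives
$$\mathbb E|\nabla_{(x,y)}\xi|\le2\,\mathbb E\big[S\,\mathbb 1\{S+KZ\delta\ge|y-\varphi(x)|\}\big]\le K\delta\big(1+|y-\varphi(x)|/\delta\big)^{-2}.$$
By Fact 4 and (9), the two means differ by at most $KN\delta(\ell\delta\Delta+\ell^2\Delta)\le K\ell\Delta$. $\square$

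**Step 3: measuring $Dh^\circ$.** Return to the sample. For each $m$, keep the probes with $a_m\le P_1(U)<a_m+\ell$, and compute the values $P_2(V)-\varphi(P_1(U)-a_m)$. Let $\hat s_m$ be the smallest maximizer of
$$\varsigma\big(\#\{\text{values}\le s\}-N\ell\bar cs\big)\quad\text{over } s\in N^{-1}\mathbb Z,\ |s-\tilde\phi(a_m)|\le\ell.$$
The quantity $Y_m:=\hat s_m-\tilde\phi(a_m)-b_m(a_m,\tilde\theta)$ is observable.

Let $u_m$ be the time at which $P_1$ reaches $a_m$, truncated to $[a_m-\ell,a_m+\ell]$, and put $v_m:=\phi(u_m,\theta)$. Centering the rulers and probes at $(u_m,v_m)$ gives the experiment of Step 2, with outcomes $\xi_m,S_m$.

Outside a negligible event, $\sup|E_j|\le n^{-2/5}$ and all $S_m<\ell/2$. In that case $u_m=a_m-E_1(u_m)$. Moreover, the observable criterion differs from $M(s-P_2(v_m))$ by a constant, so $\hat s_m=P_2(v_m)+\xi_m$. Expanding $\phi$ at $(a_m,\tilde\theta)$ and using Lemma 5.1, we obtain
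$$Y_m-D_{r,\tilde\theta}h^\circ(a_m)=d_m^{(1)}+d_m^{(2)}+d_m^{(3)}+O\big(\ell\sup|E_1|+\ell|\tilde\theta-\theta|\big),$$
where
$$d_m^{(1)}=-\tilde\phi'(a_m)\{E_1(u_m)-E_1(a_m)\},\quad d_m^{(2)}=E_2(v_m)-E_2(\tilde\phi(a_m)),\quad d_m^{(3)}=\xi_m-b_m(u_m,\theta).$$

Each of these has $L^q$ norm at most $K\delta$, and each forms a martingale difference sequence in $m$:

- For $d^{(1)}$, this is optional stopping on the disjoint intervals $[a_m-\ell,a_m+\ell]$.
- The $d_m^{(2)}$ are independent and centered, given $P_1$.
- For $d_m^{(3)}$, condition on $P_1$ stopped at $u_m$, and on the points of the second ruler and the probes in the earlier neighbourhoods. This determines all earlier terms. By the strong Markov property, the $m$th local experiment still has the law of Step 2 with $u=u_m$.

Over all arcs there are at most $K/\ell$ grid points $a_{rm}$. Any weights $w=(w_{rm})$ therefore satisfy $\ell n^{-1/2}\|w\|_1\le K\delta\|w\|_2$. Fact 3 now gives, after discarding the negligible event,
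$$\Big\|\sum_{r,m}w_{rm}\{Y_{rm}-D_{r,\tilde\theta}h^\circ(a_{rm})\}\Big\|_{L^q}\le K\delta\|w\|_2\,(1+\sqrt n|\tilde\theta-\theta|).\tag{11}$$

**Step 4: choosing the weights.** On $\mathcal H$, put
$$\mathcal E^*(h):=n\|h\|^2+\delta^{-2}\sum_{r,m}D_{r,\tilde\theta}h(a_{rm})^2.$$
By (7) and the Cauchy–Schwarz inequality,
$$\|D_\theta h\|_2^2\le K\ell\sum_{r,m}D_{r,\theta}h(a_{rm})^2+K\ell^2\|h\|^2,\qquad\sum_{r,m}(D_{r,\theta}h-D_{r,\tilde\theta}h)(a_{rm})^2\le K\ell\|h\|^2.$$
Hence $\mathcal E_{n,\theta}\le K\mathcal E^*$. The Riesz representation of $\Lambda$ with respect to $\mathcal E^*$ provides $g_0,g_1,g_2,w$, which depend on $\tilde\theta$ but not on $\theta$, such that $\int g_1=\int g_2=0$ and
$$\Lambda h=\sum_{j=1}^2\int g_j\,dA_j+g_0\cdot\eta+\sum_{r,m}w_{rm}D_{r,\tilde\theta}h(a_{rm}),\tag{12}$$
$$n^{-1}\big(\|g_1\|_2^2+\|g_2\|_2^2+|g_0|^2\big)+\delta^2\|w\|_2^2\le K\sigma_n(\Lambda,\theta)^2.\tag{13}$$

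By (12), the form $A_j\mapsto\int g_j\,dA_j$ is a finite combination $\sum_k\beta_kA_j(t_k)$ of point evaluations, with $\sum|\beta_k|\le K(1+\|w\|_1)$. So we may take $g_j=\sum_k\beta_k\mathbb 1_{(0,t_k]}-k_j$ for a constant $k_j$, and $\|g_j\|_\infty\le K(1+\|w\|_1)$. It follows that (12) also holds for $h^\circ$, once $\sum_jk_jE_j(1)$ is added to its right side. Define
$$\hat\Lambda:=\sum_{r,m}w_{rm}Y_{rm}+\sum_jk_jE_j(1).$$
By Fact 3, (8), (11) and (13), the conditional $L^q$ norm of $\hat\Lambda-\Lambda h^\circ$ is at most $K\sigma_n(1+\sqrt n|\tilde\theta-\theta|)$. Integrating over $\tilde\theta$ gives the bound $K\sigma_n$.

In case (a), take $T_n:=\tilde\theta_k-\hat\Lambda$. In case (b), let $\hat u$ be the point of the $j$th ruler for which $P_j(\hat u)$ is nearest to $t+\hat\Lambda$, and take its normalized rank $T_n:=G_{jn}(\hat u)$. Outside a negligible event, $|P_j(\hat u)-P_j(t)|\le2|\hat\Lambda-E_j(t)|$. Two applications of Fact 1 then give
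$$|T_n-G_{jn}(t)|\le K|\hat\Lambda-\Lambda h^\circ|+Kn^{-1}\log^2n.$$
In view of (8), this proves (i). $\square$

### 5.2 Proof of Theorem 2.1 (ii)

We will move the sample in two opposite directions without changing its ranks. This is the device of Pfister (1981) for Mermin–Wagner theorems. Deformations that adapt to hard constraints were introduced by Richthammer (2007); see also Miłoś and Peled (2015). Here the adaptation is guided by noisy labels, which make the deformation invertible.

Exchanging the coordinates preserves (F.1)–(F.4) and changes $\mathcal E_{n,\theta}$ by a bounded factor. So in case (b) we may take $j=1$. Give $\theta$ the uniform prior on the ball, and write $\sigma_n=\sigma_n(\Lambda,\theta_0)$ and $\mathbf U_i=(U_i,V_i)$. Let $\hat{\mathbf U}_i$ be the pair of ranks divided by $n$. By Facts 1 and 2, there is an event $\Omega_0$ of probability at least $0.9$ on which Fact 1 holds in both coordinates and $\max_i|\hat{\mathbf U}_i-\mathbf U_i|\le Kn^{-1/2}$.

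**Step 1: a deterministic deformation.** Take a maximizer $h$ in (2) at $\theta_0$. Replace each $A_j$ by its linear interpolant on a partition with cell lengths in $[\ell,2\ell]$, with $t$ as a node in case (b). This does not increase $\|h\|$, and it changes $A_j$ by at most $2\ell\|A_j'\|_2$ in $L^2$. Thus
$$\Lambda h=\sigma_n,\qquad\|h\|\le n^{-1/2},\qquad\|D_{\theta_0}h\|_2\le K\ell n^{-1/2},\qquad\|A_j'\|_\infty\le\ell.$$

Let $K_2$ be a large constant. For $u$ within $K_2\ell$ of $I_r(\theta_0)$, put
$$e_r(u):=n^{-1/2}+\operatorname*{ess\,sup}_{|u'-u|\le K_2\ell}\big\{\ell^{-1}|D_{r,\theta_0}h(u')|+|A_1'(u')|+|A_2'(\phi_r(u',\theta_0))|\big\},$$
and put $e_r(u):=0$ elsewhere. For intervals $J'\subset J$, we have $\sup_Jf^2\le2|J'|^{-1}\int_{J'}f^2+2|J|\int_Jf'^2$. This inequality, (7) and the constancy of $A_j'$ on cells give
$$\int e_r^2\le K/n,\qquad\sup e_r\le K\ell.\tag{14}$$

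Call the pair $(i,r)$ *active* if $\hat{\mathbf U}_i$ is within $\ell$ of $\Gamma_r(\theta_0)$. Put
$$x_{ir}:=V_i-\phi_r(U_i,\theta),\qquad d_r(u,v,\theta):=A_2(v)-\partial_u\phi_r(u,\theta)A_1(u)-\eta\cdot\partial_\theta\phi_r(u,\theta).$$
The number $b_{ir}:=d_r(\hat{\mathbf U}_i,\theta_0)$ is a function of the ranks. On $\Omega_0$, every active pair satisfies
$$|b_{ir}|\le K\ell\,e_r(U_i),\qquad|d_r(\mathbf U_i,\theta)-b_{ir}|\le Kn^{-1/2}e_r(U_i).\tag{15}$$

**Step 2: labels and corrections.** Let the $\zeta_{ir}$ be independent of each other and of $(\theta,\mathbf U)$, with density proportional to $e^{-\psi}$, where $\psi(z)=10\sqrt{1+z^2}$. Define the labels $L_{ir}:=|x_{ir}|e^{\zeta_{ir}}$.

Call an active pair *regular* if $\hat{\mathbf U}_i$ is at distance at least $K_3\ell$ from the ends of all arcs $\Gamma_{r'}(\theta_0)$. For large $K_3$, (F.1) ensures that such an $i$ is active for only one arc, and that the rank $R_i$ of $V_i$ lies in $[2n\ell,n-2n\ell]$. Call $i$ *marked* if it belongs to a regular pair $(i,r)$ with $L_{ir}\le\delta$. For marked $i$, put
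$$g_i:=\Big\lfloor\tfrac12\min\big\{n\ell,\ \min_{k\ne i,\ k\text{ marked}}|R_k-R_i|\big\}\Big\rfloor.$$
Call a marked $i$ *corrected* if $g_i\ge n^2L_{ir}^2$.

For each corrected $i$, take the tent function that equals $-b_{ir}$ at $V_i$ and vanishes outside the interval between the order statistics $V_{(R_i-g_i)}$ and $V_{(R_i+g_i)}$. Let $B$ be the sum of these tents. Their supports have disjoint interiors, and each tent vanishes at all other marked points. On $\Omega_0$ we have $|B|\le K\delta$. The heights of the tents and the ranks of their knots depend only on the ranks and the active labels.

Define a map $\Phi_s$ that keeps the labels fixed and sends
$$\theta\mapsto\theta+s\eta,\qquad U_i\mapsto U_i+sA_1(U_i),\qquad V_i\mapsto V_i+s(A_2+B)(V_i).$$
It turns $x_{ir}$ into
$$x_{ir}(s)=x_{ir}+s\nu_{ir}+O(s^2/n),\qquad\nu_{ir}:=d_r(\mathbf U_i,\theta)+B(V_i).\tag{16}$$

**Step 3: the cost is bounded.** Let $N_0$ be the number of $\mathbf U_i$ within $Kn^{-1/2}$ of the exceptional lines of (F.2) at $\theta_0$. Put
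$$W:=\frac{N_0}{\sqrt n}+\sum_i\big\{A_1'(U_i)^2+A_2'(V_i)^2+B'(V_i+)^2\big\}+\sum_{(i,r)\text{ active}}\frac{\nu_{ir}^2+n^{-2}}{x_{ir}^2}.$$

**Lemma 5.2** *There is a constant $K_4$ such that $\mathbb P(\Omega_0\cap\{W\le K_4\})\ge0.85$.*

*Proof.* Condition on $\theta$. Both $(U_i,x_{ir})$ and $(V_i,x_{ir})$ have bounded densities. The terms involving $N_0$, $A_1'$ and $A_2'$ have bounded expectation. We treat the other terms in three groups.

*Approximation errors and pairs that are not regular.* If $f\ge0$ and $n\int f\le K$, then
$$\sum_if(U_i)^2/x_{ir}^2=O_{\mathbb P}(1).\tag{17}$$
Indeed, the probability that some $|x_{ir}|<zf(U_i)$ is at most $Kz$, and the sum of the other terms has expectation at most $K/z$.

By (14), we may take $f=n^{-1/2}e_r$. This handles the differences $d_r(\mathbf U_i,\theta)-b_{ir}$. The choice $f=n^{-1}\mathbb 1_{[0,1]}$ handles the terms $n^{-2}$. An active pair that is not regular has $|\nu_{ir}|\le K\delta$, and its $U_i$ lies in a fixed set of measure $K\ell$, so (17) applies again. It remains to bound the slopes of $B$, and the terms $(b_{ir}+B(V_i))^2/x_{ir}^2$ for regular pairs.

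*Unmarked points.* We use $\mathbb E\int x^{-2}\mathbb 1\{|x|e^\zeta>\delta\}\,dx\le K/\delta$. By (14) and (15), the terms $b_{ir}^2/x_{ir}^2$ have total expectation on $\Omega_0$ at most $Kn\ell^2\delta^{-1}\sum_r\int e_r^2\le K$. Also, on $\Omega_0$,
$$B(V_i)^2\le K\ell^2\sum_{k\ne i}\sum_{r'}e_{r'}(U_k)^2\,\mathbb 1\{L_{kr'}\le\delta,\ |V_k-V_i|\le2\ell\}.$$
Integrate first over observation $i$ and then over observation $k$. The terms $B(V_i)^2/x_{ir}^2$ have total expectation on $\Omega_0$ at most
$$K\ell^2\cdot\frac{n\ell}\delta\cdot n\delta\sum_{r'}\int e_{r'}^2\le K.$$

*Marked points.* Let $\gamma_i$ be the minimum of $\ell$ and of the distances $|V_k-V_i|$ over those $k\ne i$ that have some label at most $\delta$. Given $\mathbf U_i$ and its labels, $\gamma_i<s$ has probability at most $Kn\delta s=Ks/\ell$. So the conditional mean of $\gamma_i^{-2/3}$ is at most $K\ell^{-2/3}$. Moreover, except with probability $Kn^{-1/12}$, every marked $i$ has $\gamma_i\ge n^{-3/4}$. In that case Fact 1 gives $g_i\ge n\gamma_i/K$, and each side of the $i$th tent has length at least $g_i/(Kn)$.

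If $i$ is corrected, then $b_{ir}+B(V_i)=0$, and its tent contributes at most $Kb_{ir}^2n^2/g_i$ to the sum of squared slopes. If it is not corrected, it contributes $b_{ir}^2e^{2\zeta_{ir}}L_{ir}^{-2}$. By the definition of a corrected point, either contribution is at most
$$Kb_{ir}^2(1+e^{2\zeta_{ir}})\min\Big\{\frac{n^2}{g_i},\frac1{L_{ir}^2}\Big\}\le K\ell^2e_r(U_i)^2(1+e^{2\zeta_{ir}})\Big(\frac n{\gamma_i}\Big)^{2/3}L_{ir}^{-2/3}.$$
Summed over all pairs with $L_{ir}\le\delta$, the right side has expectation at most
$$Kn\ell^2(n/\ell)^{2/3}\delta^{1/3}\sum_r\int e_r^2\le K\ell^{2-8/3+2/3}=K.$$
Markov's inequality completes the proof. $\square$

**Step 4: change of variables.** Let $\omega$ consist of $\theta$, the sample, and the logarithms of the active labels. On each set of samples with given ranks, $\omega$ has a density $\pi(\omega)$ proportional to
$$\mathbb 1\{|\theta-\theta_0|\le n^{-1/2}\}\prod_ic(\mathbf U_i,\theta)\prod_{(i,r)\text{ active}}e^{-\psi(\log L_{ir}-\log|x_{ir}|)}.$$
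Let $\epsilon$ be a small constant, and put
$$\Sigma:=\sum_{(i,r)\text{ active}}\psi'(\zeta_{ir})\,\frac{x_{ir}(\epsilon)+x_{ir}(-\epsilon)-2x_{ir}}{x_{ir}}.$$
The numerators are $O(\epsilon^2/n)$ and do not involve $B$. Given $\theta$ and the sample, $\Sigma$ is therefore centered, with variance at most $K\epsilon^4\sum_{i,r}(nx_{ir})^{-2}$. By (17) and Lemma 5.2, for a suitable $K$ and all small $\epsilon$, the event
$$\Omega:=\Omega_0\cap\{W\le K_4,\ |\Sigma|\le K\epsilon^2,\ |\theta-\theta_0|\le(1-\epsilon)n^{-1/2}\}$$
has probability at least $3/4$.

On $\Omega$ we have $\|B'\|_\infty^2\le K_4$. For small $\epsilon$ and $|s|\le\epsilon$, both coordinate maps in $\Phi_s$ are then increasing homeomorphisms of $[0,1]$, so $\Phi_s$ preserves the ranks.

The map $\Phi_s$ is also injective on $\Omega$. From the image we read off the ranks and labels, and hence the knots' ranks and heights. We then recover $\theta$, the $U_i$ and the positions of the knots, then $B$, and finally the other $V_i$. In this order the Jacobian matrix is triangular. Apart from ones, its diagonal entries are $1+sA_1'(U_i)$, then $1+sA_2'(V_i)$ at the knots, and $1+s(A_2'+B')(V_i)$ elsewhere. Its determinant $J_s$ thus satisfies $\log(J_\epsilon J_{-\epsilon})\ge-K\epsilon^2W$.

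No point meets an arc for $|s|\le\epsilon$. For active pairs, (16) and $W\le K_4$ give $|x_{ir}(s)-x_{ir}|\le|x_{ir}|/2$. For inactive pairs, the distance to the arc stays above $\ell-Kn^{-1/2}$. By (F.2), the second difference of $\log c$ at $s=0,\pm\epsilon$ is $O(\epsilon n^{-1/2})$ for the points counted by $N_0$, and $O(\epsilon^2/n)$ for the others. Since $\psi'$ and $\psi''$ are bounded, Taylor's formula shows that the logarithms of the label factors have total second difference $\Sigma+O(\epsilon^2W)$. Hence, for a small fixed $\epsilon$,
$$\pi(\Phi_\epsilon\omega)J_\epsilon\cdot\pi(\Phi_{-\epsilon}\omega)J_{-\epsilon}\ge e^{-K\epsilon}\pi(\omega)^2\ge\pi(\omega)^2/4\quad\text{on }\Omega.$$
By the inequality between arithmetic and geometric means,
$$\mathbb P(\Phi_\epsilon H)+\mathbb P(\Phi_{-\epsilon}H)\ge\mathbb P(H)\quad\text{for every event }H\subset\Omega.\tag{18}$$

Both maps $\Phi_{\pm\epsilon}$ change $\tau$ by at least $\epsilon\sigma_n/5$. This is clear in case (a). In case (b), they carry an interval of length at least $\epsilon\sigma_n/2$ across $t$, and Fact 1 and (8) apply.

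Let $T$ be a function of the ranks, and put $Q:=\{|T-\tau|>\epsilon\sigma_n/12\}$. Both maps leave $T$ unchanged, so they send $\Omega\setminus Q$ into $Q$. By (18), $2\mathbb P(Q)\ge3/4-\mathbb P(Q)$, that is,
$$\mathbb P(|T-\tau|>\epsilon\sigma_n/12)\ge1/4.\tag{19}$$
By conditioning, (19) also holds for randomized functions of the ranks.

**Step 5: arbitrary statistics.** We reduce to ranks by Ramsey's theorem, in the manner of Moran *et al.* (1985). Fix $n$. After projection onto the range of $\tau$ and rounding to multiples of $1/n=o(\sigma_n)$, we may assume that $T$ takes finitely many values.

Given a set of $2n$ integers, use the lower half as first coordinates and the upper half as second coordinates. For each of the $(n!)^2$ arrangements, add independent uniform $[0,1]$ noise to all entries, and record the law of $T$ to within $1/100$ in total variation. This defines a finite colouring of the $2n$-sets. For every $m>n$, Ramsey's theorem gives a set of $2m$ integers whose $2n$-subsets all have the same colour. Let $S_1$ and $S_2$ be its lower and upper halves, and let $F_j$ be uniform on $S_j+[0,1]$.

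As $m\to\infty$, the average of $c(\cdot,\theta)$ over the cells of the $m\times m$ grid converges to $c(\cdot,\theta)$ in $L^1$. Under this averaged density, the fractional parts of the $X_{ji}$ are independent uniform variables, independent of the cells. With probability tending to one, the cells of the $n$ observations lie in distinct rows and columns, and they determine both the ranks and $G_{jn}(t)$. The joint law of $(T,\tau)$ is thus within $1/100+o(1)$ of that for a randomized rank statistic. For large $m$, (19) gives an error probability above $1/5$ under the prior, and hence for some $\theta$ in the ball. $\square$

### 5.3 Proof of Corollary 3.1

We have $\sqrt n\sigma_n=\sup\{\Lambda h:\|h\|^2+n^{2/3}\|D_\theta h\|_2^2\le1\}$. Weak limit points of maximizers lie in the kernel of $D_\theta$. So $\sqrt n\sigma_n$ decreases to the norm of $\Lambda$ on this kernel, which proves (i).

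For (ii), use (8) and note that
$$n^{-5/3}\sigma_n^{-2}=\inf_{h:\,\eta=1}\big\{\ell^2\|h\|^2+\|D_\theta h\|_2^2\big\}\ \downarrow\ \inf_{h:\,\eta=1}\|D_\theta h\|_2^2.$$

For (iii), define $\hat G_{jn}(t)$ on $[\ell,1-\ell]$ as the estimator of Theorem 2.1 at the nearest point of $n^{-1}\mathbb Z\cap[\ell,1-\ell]$. Put $\hat G_{jn}(t):=t$ elsewhere. Markov's inequality with large $q$, the Borel–Cantelli lemma and Fact 1 give the stated bound on $[\ell,1-\ell]$. Elsewhere the error is $O(\delta\log n)$ almost surely, by Bernstein's inequality, and (8) applies. Finally, put $\hat F_{jn}(x):=\inf\{t:\hat G_{jn}(t)\ge F_{jn}(x)\}$. Fact 1 gives
$$\sup|\hat F_{jn}-F_j|\le K\sup|\hat G_{jn}-G_{jn}|+Kn^{-1}\log^2n.\qquad\square$$

### 5.4 Proof of Corollary 3.2

The arcs are the four sides of a rectangle, on the lines $v=u\pm\theta$, $v=\theta-u$ and $v=2-\theta-u$. Conditions (F.1)–(F.3) are clear, and (F.4) follows from $\mathbb C_\theta(1/2,1/2)=1/2-\theta/4$.

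Extend $A_1=\sum a_k\sin\pi ku$ and $A_2=\sum b_k\sin\pi ku$ as odd functions of period $2$. The four integrals in $\|D_\theta h\|_2^2$ then combine into one:
$$\|D_\theta h\|_2^2=\int_{-1}^1\{A_2(u+\theta)-A_1(u)-\eta\}^2du=2\eta^2+\sum_k(a_k^2+b_k^2-2a_kb_k\cos\pi k\theta).\tag{20}$$
So $\eta$ decouples from the margins, and $\sigma_n^2=(n+2n^{5/3})^{-1}$ in case (a). The $k$th quadratic form in (20) has eigenvectors $(1,\pm1)$, and its smaller eigenvalue is $1-|\cos\pi k\theta|\asymp\langle k\theta\rangle^2$. Put $L:=n^{1/3}$ and $m_k:=\max\{k,L\langle k\theta\rangle\}$. For $\Lambda h=A_j(t)$, whether $\theta$ is known or not, we obtain
$$\sigma_n^2\asymp\frac1n\sum_{k\ge1}\frac{\sin^2\pi kt}{m_k^2}.\tag{21}$$

Let $\mathcal N(s):=\#\{k:m_k\le s\}$. Then $\mathcal N(s)\le s$, and $\mathcal N(s)=0$ for $s<q_n$. The lattice $\{(k,L(k\theta-l)):k,l\in\mathbb Z\}$ has determinant $L$, and its shortest vector has sup norm $q_n$. Counting its points along lines parallel to that vector gives
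$$\mathcal N(s)\le K(s/q_n+s^2/L)\quad\text{for }s\ge q_n.$$
For $1\le s\le L$, cut the circle into $\lceil L/s\rceil$ equal arcs. One of them contains at least $s^2/(2L)$ of the points $0,\theta,\dots,\lfloor s\rfloor\theta$, so $\mathcal N(s)\ge s^2/(2L)-1$. Consequently,
$$\sum_km_k^{-2}=2\int_0^\infty\mathcal N(s)s^{-3}\,ds\asymp\frac1{q_n^2}+\frac{\log L}L.\tag{22}$$

Now integrate (21) over $t$. The values $t\notin[\ell,1-\ell]$ contribute at most $\ell^2/n$, both to $\int\sigma_n^2\,dt$ and to the risk of the predictor $t$. Theorem 2.1 (i) gives the upper bound in (4). Theorem 2.1 (ii), applied with $\Theta=\{\theta\}$, gives the lower bound.

Finally, $q_n$ is bounded for rational $\theta$ and tends to infinity otherwise. Also $q_n^2\ge L\inf_kk\langle k\theta\rangle$. These facts give the three stated orders. $\square$

### 5.5 Proof of Corollary 3.3

If $\nu>\mu$, then $\langle k\theta\rangle\ge c_\nu k^{1-\nu}$ for all $k$ and some $c_\nu>0$, so $q_n\ge(c_\nu L)^{1/\nu}$. If $1<\nu<\mu$, then for infinitely many $k$ we have $q_n\le k$ at $n=\lfloor k^{3\nu}\rfloor$. With (21), (22) and $\mu\ge2$, this gives
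$$\limsup_{n\to\infty}\frac{\log(\sqrt n\,\bar\sigma_n)}{\log n}=-\frac1{3\mu}.\tag{23}$$

Let $\hat\theta_n$ be the estimator of Theorem 2.1. By the Borel–Cantelli lemma, $\hat\theta_n-\theta=O(n^{-5/6+\varepsilon})$ almost surely. Put
$$\hat\alpha_n(\mathbf u):=\sqrt n\big\{\mathbb C_n(\hat G_{1n}(u_1),\hat G_{2n}(u_2))-\mathbb C_{\hat\theta_n}(\mathbf u)\big\}.$$
We have $\tilde{\mathbb C}_n(\mathbf u)=\mathbb C_n(G_{1n}(u_1),G_{2n}(u_2))$. The function $\mathbb C_n$ is Lipschitz up to an error $2/n$, and $\mathbb C_\theta$ is Lipschitz in $\theta$. So (5) follows from Corollary 3.1 (iii) and (23). Its optimality follows from (23) and Theorem 2.1 (ii) with $\Theta=\{\theta\}$.

For i.i.d. vectors, Dedecker *et al.* (2014) construct a Kiefer process with $\sup|\sqrt n\alpha_n-\mathbb K_{\mathbb C}(\cdot,n)|=O(n^{1/3+\varepsilon})$ almost surely. Since $\mu\ge2$, this and (5) give (6).

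For the last claim, identify the Gaussian space of $\mathbb K_{\mathbb C}(\cdot,n)$ with the centered functions in $L^2(\mathbb C)$. Suppose that $g$ is orthogonal to every $\mathbb K^*_{\mathbb C}(\mathbf u,n)$, and put $A_j(t):=\int_{\{u_j\le t\}}g\,d\mathbb C$. Then $(A_1,A_2,0)\in\mathcal H$, and
$$\int_{[\mathbf 0,\mathbf u]}g\,d\mathbb C=\partial_1\mathbb C(\mathbf u)A_1(u_1)+\partial_2\mathbb C(\mathbf u)A_2(u_2).$$
Applying $\partial_1\partial_2$ gives $gc=\partial_1(A_1c)+\partial_2(A_2c)$ in the sense of distributions. The singular part of the right side lies on the arcs, with density equal to the jump of $c$ times $D_{r,\theta}(A_1,A_2,0)$. It must vanish, because the left side is a function. For irrational $\theta$, (20) then forces $A_1=A_2=0$, and hence $g=0$. So $\mathbb K^*_{\mathbb C}(\cdot,n)$ spans the whole Gaussian space. $\square$
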